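# The Utilization Bound of Priority-Driven ROS 2 Executors with Mutually-Exclusive Callback Groups Is Logarithmic in the Number of Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority-driven scheduling has been proposed to make the ROS 2 multi-threaded executor suitable for real-time processing chains. Existing analyses give sufficient deadline tests, but they do not say how much load $m$ threads are guaranteed to sustain. We answer this question for chains that share mutually-exclusive callback groups, assuming dedicated cores, lossless queues, and execution times that may vary below their worst case. As the largest group load $\mu$ tends to zero, the total utilization up to which response times are always bounded tends to exactly

$$C_m=m-(m-1)^2\,m^{-m/(m-1)}=\ln m+2-o(1).$$

This is about 2.58 for four threads and 4.31 for sixteen. Above it, there are periodic chain sets whose response times diverge although every group is almost idle. For sporadic chains and fixed $\mu\in(0,1)$, the bound is $(1+o(1))\,\mu\ln m/\ln\frac1{1-\mu}$ as $m\to\infty$, even if the chain priorities are chosen optimally. We also show that one additional dispatch rule, which leaves all priorities unchanged, raises the bound to exactly $m-(m-1)\mu$.

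## I. Introduction

The Robot Operating System 2 (ROS 2) builds robotic software from callbacks that trigger one another and form processing chains. A multi-threaded executor runs these callbacks non-preemptively on a pool of threads. Callbacks that share data are placed in a mutually-exclusive callback group, and by default every node forms one such group [7].

Sobhani, Choi and Kim [1] proposed a priority-driven version of this executor. They gave a response-time analysis for it that covers arbitrary deadlines and mutually-exclusive groups, and they studied experimentally how schedulability improves as threads are added. Their analysis is only sufficient. When it rejects a system, the designer cannot tell whether the analysis or the executor is at fault.

This paper determines the limit of the executor itself. We ask only that response times be bounded, so our negative results apply to every choice of deadlines and every possible analysis. One would expect that when no group is heavily loaded, $m$ threads can sustain a utilization close to $m$. We prove that the guarantee is only about $\ln m$.

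Let $U$ be the total utilization, $\rho_g$ the load of mutually-exclusive group $g$, and $\mu<1$ an upper bound on all $\rho_g$. In the model of Sec. III, our contributions are the following.

- We derive a test for bounded response times (Sec. V). It accepts every system with $U<m\prod_g(1-\rho_g)$ and, if $\mu\le1/10$, every system with $U<(1-4\mu)C_m$.
- We show that $C_m$ cannot be improved for any $m\ge2$, even for periodic chains and arbitrarily small $\mu$ (Sec. VI-A).
- For sporadic chains and fixed $\mu$, we find the leading term of the bound as $m\to\infty$ and show that reordering the chains does not change it (Sec. VI-B).
- We give a dispatch rule under which the bound is exactly $m-(m-1)\mu$ (Sec. VII).

## II. Related Work

Formal timing analysis of ROS 2 began with the single-threaded executor [2]. The chain-aware priority assignment studied here comes from PiCAS [3]. Jiang et al. [4] and Sobhani et al. [1] analyzed multi-threaded executors, and Al Arafat et al. [6] designed a dynamic-priority one. See [7] for a recent survey. The closest positive result is Theorem 6 of [1], a sufficient deadline test for the executor we study. To our knowledge, no tight utilization bound was known for it.

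The closest negative result is by Teper et al. [5]. They showed that the *standard* executor can starve a callback because of the way it refills its wait set. The priority-driven executor has no stale wait set, and the failure we find has a different cause.

Bounded response time is the usual criterion in soft real-time multiprocessor scheduling [8]. The classical loss of utilization under global scheduling is the Dhall effect [9], which needs a heavy sequential task. The loss found here persists as group loads tend to zero. Two of our formulas resemble known ones for independent preemptive tasks: the global EDF bound [10] and the hyperbolic bound [11]. Our dispatch rule adapts lazy preemption [12], [13] to callback groups.

A group can be viewed as a station of a multiclass queueing network. The order within a chain is then last-buffer-first-served, which is stable when each station has its own server [14], [15]. We borrow from those proofs the idea of following the highest-priority backlogged buffer, and our induction over time scales is in the spirit of [14]. Instability through alternating starvation goes back to [16], [17], and non-preemption is known to affect stability [18]. Here the stations share a limited pool of servers, and we determine how much capacity this sharing destroys.

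## III. Background and System Model

### A. Priority-Driven Executor

An executor has $m\ge2$ threads. We give each thread a dedicated core and ignore overheads. Time is discrete, and tick $t$ is the interval $[t,t+1)$.

A *job* is one invocation of a callback, and it runs without preemption. A callback is either *reentrant* or a member of one mutually-exclusive group, which we simply call a *group*. A running job *holds* its group. A waiting, or *pending*, job is *eligible* if its callback is reentrant or its group is not held.

The priority-driven executor of [1] refreshes its ready set before every choice. Thus, at each integer time, completions and releases are processed first. Each idle thread in turn then starts the highest-priority eligible job, if there is one. Jobs of the same callback start in arrival order.

### B. System Model

**Chains.** The system has chains $\Gamma_1,\dots,\Gamma_n$, listed in decreasing priority. Instances of $\Gamma_c$ are released at least $T_c$ ticks apart, or exactly $T_c$ apart if the chain is *periodic*. An instance executes the callbacks of its chain in sequence. Instances may overlap, no job is dropped, and the system is empty before time 0.

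**Callbacks.** Each callback belongs to one chain. As in [1], [3], callbacks of a higher-priority chain outrank those of a lower-priority chain, and within a chain a later callback outranks an earlier one. We number all callbacks $\tau_1,\dots,\tau_\nu$ in decreasing priority. A job of $\tau_j$ takes between $1$ and $E_j$ ticks, where $E_j$ is the worst-case execution time (WCET). Put $E=\max_jE_j$.

**Utilizations.** For $\tau_j\in\Gamma_c$ let $u_j=E_j/T_c$. Let $U_c$ be the sum of the $u_j$ over $\Gamma_c$, and let $\rho_{c,g}$ be the sum over $\Gamma_c\cap g$. Define

$$Y_c=\sum_{d\le c}U_d,\qquad U=Y_n,\qquad V_{c,g}=\sum_{d<c}\rho_{d,g},\qquad \rho_g=\sum_d\rho_{d,g}.$$

**Def. 1.** A system is *bounded* if one finite number bounds the response time of every chain instance, for all legal release and execution times.

**Def. 2.** For $0<\mu<1$, the *utilization bound* $B(m,\mu)$ is the supremum of the $b$ such that every system with $U<b$ and all $\rho_g\le\mu$ is bounded. The bound $B^*(m,\mu)\ge B(m,\mu)$ is defined in the same way, except that each system need only be bounded under *some* priority order of its chains.

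## IV. Challenges in Bounding Utilization

Two effects interact. We describe them informally here and prove the resulting claims in the next two sections.

First, low-priority work can shut a group for a long time. Suppose a top-priority chain holds a group briefly and then continues elsewhere on the same thread. While the group is held, the other $m-1$ threads start long low-priority jobs. When the group is freed, no thread is available for it. Top-priority work of utilization 1 can repeat this for as long as the low-priority backlog lasts.

Second, the backlog behind the shut group may drain one chain at a time, with each chain blocking all those below it. Suppose chains of total utilization $y$ have already drained. They can occupy all threads for a fraction $y/m$ of the time. Draining a further utilization $dy$ then multiplies the age of the remaining backlog by about $1+dy/(1-y/m)$. Between $1$ and $y$, the age grows by the factor $\big(\frac{m-1}{m-y}\big)^m$.

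If the lowest-priority chains have utilization $\lambda$, their backlog can shut the group again for $\lambda/(m-1)$ times its age. The cycle therefore expands when $\lambda>F(y)$, where

$$F(y)=\frac{(m-y)^m}{(m-1)^{m-1}}.$$

The total utilization $y+F(y)$ is smallest where $F'=-1$. This happens at $y^*=m-(m-1)m^{-1/(m-1)}\in(1,m)$, and direct substitution gives

$$C_m=y^*+F(y^*).$$

It remains to show that no schedule is worse than this cycle, and that the executor can actually perform it.

## V. Proposed Analysis Framework

### A. A Drift Criterion

After the dispatch at time $t$, let $q_k(t)$ be the number of pending jobs of $\tau_k$, and let $n_k(t)\le q_k(t)+m$ be the number pending or running. Each $q_k$ changes by at most $m$ per tick.

**Lemma 1.** *Let $\Phi(t)=\sum_k\alpha_kn_k(t)$ with all $\alpha_k>0$. Suppose there are $\varepsilon,\Lambda>0$ such that, in every schedule and for every $k$, whenever $q_k>0$ throughout $[s,t)$,*

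$$\Phi(t)-\Phi(s)\le-\varepsilon(t-s)+\Lambda\Big(1+\sum_{j<k}\big(q_j(s)+q_j(t)\big)\Big).\tag{1}$$

*Then the system is bounded.*

*Proof.* Put $b_0=0$, and for $k=1,\dots,\nu$ put

$$e_k=b_{k-1}+\Lambda\Big(1+\sum_{j<k}m(2w_j+1)\Big),\qquad w_k=\lceil2\nu e_k/\varepsilon\rceil,\qquad b_k=b_{k-1}+e_k.$$

Call a time *$k$-heavy* if $q_j>mw_j$ for some $j\le k$. We claim that if every time in $[s,t)$ is $k$-heavy, then

$$\Phi(t)-\Phi(s)\le-\varepsilon\Big(1-\frac k{2\nu}\Big)(t-s)+b_k.\tag{2}$$

For $k=0$ the interval is empty. Assume the claim for $k-1$, and call a time *light* if it is not $(k-1)$-heavy. Let $s_0$ be the first light time in $[s,t)$, or $t$ if there is none. The induction hypothesis covers $[s,s_0)$ with additive term $b_{k-1}$.

Let $s_i<t$ be light. Then $q_k(s_i)>mw_k$, so $q_k$ stays positive for $w_k$ ticks. Let $t_i$ be the last light time in $[s_i,\min(s_i+w_k,t))$. Let $s_{i+1}$ be the first light time in $(t_i,t)$, or $t$ if there is none. Apply (1) to $[s_i,t_i+1)$ and the induction hypothesis to $[t_i+1,s_{i+1})$. The two additive terms sum to at most $e_k$.

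Every round except the last has $s_{i+1}\ge s_i+w_k$. The additive terms therefore total at most $b_{k-1}+e_k(1+(t-s)/w_k)$, which proves (2).

Now fix $t$, and let $s-1$ be the last time before $t$ that is not $\nu$-heavy. By (2),

$$\Phi(t)\le\sum_k\alpha_km(w_k+2)+b_\nu.$$

So all queues are uniformly bounded. Inequality (1) then bounds the length of every interval on which some $q_k$ stays positive. This bounds the waiting time of every job, and hence every response time. ∎

### B. Service Received by a Backlogged Callback

Fix $\tau_k\in\Gamma_c$ and an interval $I=[s,t)$ of length $\Delta$ on which $q_k>0$. Let $g$ be the group of $\tau_k$, if it has one. Let $Z_j$ be the thread time spent on $\tau_j$ during $I$.

**Lemma 2.** *We have $\sum_{j\le k}Z_j\ge\Delta-E$. If $\tau_k$ is reentrant, then $\sum_jZ_j=m\Delta$. Otherwise,*

$$\sum_jZ_j+(m-1)\sum_{j\le k,\ \tau_j\in g}Z_j\ \ge\ m(\Delta-E).\tag{3}$$

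*Proof.* A thread idles in $I$ only if $\tau_k$ is ineligible. This gives the equality in the reentrant case.

A job of $g$ started in $I$ has index at most $k$, because $\tau_k$ was pending and equally eligible. Every job running at a tick $v\ge s+E$ of $I$ was started in $I$. At such a tick, either all threads are busy or a job of index at most $k$ holds $g$. This gives (3).

For the first claim, suppose no job of index at most $k$ runs at such a tick $v$. Then $\tau_k$ is eligible, so all threads run jobs of index above $k$. Take the one that started last, at time $v'$. When it was chosen, $\tau_k$ was ineligible, so another thread held $g$ at $v'$. That thread no longer holds $g$ at $v$, so its current job started after $v'$. This is a contradiction. ∎

For $\tau_j\in\Gamma_d$, let $y_j$ be $T_d$ times the number of released instances of $\Gamma_d$ that have not completed $\tau_j$. Let $X_j$ be $T_d$ times the number of completions of $\tau_j$ in $(s,t]$. Write $x_d$ for the $y_j$ of the last callback of $\Gamma_d$, and $X$ for the $X_j$ of the last callback of $\Gamma_c$.

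We write $A\lesssim A'$ if $A-A'$ is at most a constant times $1+\sum_{j<k}(q_j(s)+q_j(t))$, where the constant depends neither on the schedule nor on $I$.

**Lemma 3.** *Under any dispatch rule:*

1. *For every $j$, $\;y_j(t)-y_j(s)\lesssim\Delta-X_j$ and $Z_j\lesssim u_jX_j$.*
2. *If $\tau_j\in\Gamma_d$ with $d<c$, then $y_j(t)\lesssim0$ and $Z_j\lesssim u_j\Delta$.*
3. *If $\tau_j\in\Gamma_c$ and $j\le k$, then $Z_j\lesssim u_jX$.*

*Proof.* Chain $\Gamma_d$ releases at most $\Delta/T_d+1$ instances in $(s,t]$. All but at most $m$ of the jobs that run in $I$ complete by $t$. This gives item 1.

If $d<c$, all callbacks of $\Gamma_d$ have index below $k$. Hence $y_j(s),y_j(t)\lesssim0$, and item 1 gives $X_j\lesssim\Delta$. This proves item 2.

For item 3, an instance that completes $\tau_j$ in $(s,t]$ has either finished by $t$ or is then at a callback of index below $k$. Hence $X_j\lesssim X$. ∎

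### C. A Test for Bounded Response Times

Given weights $a_c\ge0$, define the following, the last two for $\rho_{c,g}>0$:

$$G_c=\sum_{d\ge c}(a_d+U_d),\qquad D_{c,g}=m-Y_{c-1}-(m-1)V_{c,g},\qquad \eta_{c,g}=\min\Big\{1,\frac{1+a_c/\rho_{c,g}}m\Big\}.$$

**Theorem 1.** *A system is bounded on the **priority-driven** executor if the chains with $Y_c\ge1$ can be given weights $a_c\ge0$ such that each of them satisfies*

$$G_c<m-Y_{c-1}\qquad\text{and}\qquad G_c<\eta_{c,g}D_{c,g}\quad\text{whenever }\rho_{c,g}>0.\tag{4}$$

*Proof.* The weights of the chains with $Y_c<1$ do not appear in (4), and we choose them below. The function

$$\Phi=\sum_da_dx_d+\sum_ju_jy_j$$

has the form required by Lemma 1. Take $\tau_k\in\Gamma_c$ and $I$ as in Sec. V-B, and let $Z'$ be the thread time spent on $\Gamma_c,\dots,\Gamma_n$. Lemma 3 gives

$$\Phi(t)-\Phi(s)\lesssim G_c\Delta-(a_cX+Z').$$

There are finitely many $k$, so it suffices to show for each that $a_cX+Z'\gtrsim G'\Delta$ with a constant $G'>G_c$.

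*Case 1: $Y_c<1$.* Lemmas 2 and 3 give $\Delta\lesssim Y_{c-1}\Delta+U_cX$. So we may take $G'=a_c+a_c(1-Y_c)/U_c$. This exceeds $G_c$ once $a_c$ is large enough relative to the later weights. We choose these weights in decreasing order of $c$.

*Case 2: $Y_c\ge1$ and $\tau_k$ is reentrant.* The same lemmas give $Z'\gtrsim(m-Y_{c-1})\Delta$, and (4) applies.

*Case 3: $Y_c\ge1$ and $\tau_k\in g$.* Let $\zeta$ be the sum of the $Z_j$ over $j\le k$ with $\tau_j\in\Gamma_c\cap g$. Then $\zeta\le Z'$. By Lemma 3 and (3),

$$\zeta\lesssim\rho_{c,g}X,\qquad Z'+(m-1)\zeta\gtrsim D_{c,g}\Delta.$$

Write $\eta=\eta_{c,g}$. Since $\eta\le1$ and $a_c/\rho_{c,g}\ge\eta m-1$,

$$a_cX+Z'\ \gtrsim\ (\eta m-1)\zeta+\eta Z'+(1-\eta)\zeta\ =\ \eta\big(Z'+(m-1)\zeta\big)\ \gtrsim\ \eta D_{c,g}\Delta.$$

Again (4) applies. ∎

### D. Closed-Form Bounds

**Theorem 2.** *A system is bounded on the **priority-driven** executor in each of the following cases:*

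*(a) All $\rho_g<1$ and $U<m\prod_g(1-\rho_g)$.*

*(b) All $\rho_g\le\mu\le1/10$ and $U<(1-4\mu)C_m$.*

*Proof.* (a) Put $H_c=m\prod_g(1-V_{c,g})$ for $c\le n+1$, and let $a_c=H_c-H_{c+1}$. Since $H_{n+1}>U$,

$$0<G_c<H_c-Y_{c-1}\le m-Y_{c-1}.$$

Also $a_c\ge H_c\rho_{c,g}/(1-V_{c,g})$. Hence $\eta_{c,g}$ is at least $\eta_0=H_c/(m(1-V_{c,g}))$, which is at most 1. As $D_{c,g}\ge m(1-V_{c,g})-Y_{c-1}>0$, we obtain

$$\eta_{c,g}D_{c,g}\ge H_c-\eta_0Y_{c-1}>G_c.$$

(b) On $[1,m]$ define

$$\varphi(z)=\max\{1,-F'(z)\},\qquad\Psi(z)=\int_z^m(\varphi-1).$$

The function $\varphi$ decreases from $m$ at $z=1$ to $1$ at $y^*$, and is constant afterwards. We use three facts:

$$\Psi(1)=m-C_m,\qquad\Psi(z)+C_m-z\le\varphi(z)\frac{m-z}m,\qquad\varphi(z+\delta)\ge(1-2\delta)\varphi(z)\quad(\delta\ge0).\tag{5}$$

In the middle inequality, both sides equal $F(z)$ for $z\le y^*$. Beyond $y^*$ their slopes are $-1$ and $-1/m$. The first fact is the equality at $z=1$. The last holds because $|\varphi'/\varphi|=(m-1)/(m-z)\le m^{1/(m-1)}\le2$ on $[1,y^*)$.

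Let $\theta=1-4\mu$. If $U<1$, condition (4) is vacuous. Otherwise let $c_0$ be the first index with $Y_{c_0}\ge1$, and choose

$$a_{c_0}=(m-1)\mu,\qquad a_c=\int_{Y_{c-1}}^{Y_c}\big(\varphi(y/\theta)-1\big)\,dy\quad(c>c_0).$$

For $c=c_0$ we have $\eta_{c,g}=1$. The later weights sum to at most $\theta\Psi(1)$, so

$$G_c<(m-1)\mu+\theta m-Y_{c-1}\le m-(m-1)\mu-Y_{c-1}.$$

This implies (4).

For $c>c_0$ put $z=Y_{c-1}/\theta\in[1,m)$. By (5),

$$G_c\le\theta\Psi(z)+U-\theta z<\theta\,\varphi(z)\frac{m-z}m\le m-Y_{c-1}.$$

Restricting the integral for $a_c$ to its first $\rho_{c,g}$ units gives $1+a_c/\rho_{c,g}\ge\varphi(z+\rho_{c,g}/\theta)$. Therefore

$$\eta_{c,g}\ge\Big(1-\frac{2\mu}\theta\Big)\frac{\varphi(z)}m,\qquad D_{c,g}\ge m-\theta z-m\mu\ge(1-\mu)(m-z).$$

So (4) holds if $(1-\mu)(1-2\mu/\theta)\ge\theta$. This is the inequality $(1-\mu)(1-6\mu)\ge(1-4\mu)^2$, which holds for $\mu\le1/10$. ∎

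With only reentrant callbacks, (a) reads $U<m$. The loss established next is therefore caused by the groups.

## VI. Tightness of the Bounds

### A. Given Chain Priorities

We realize the cycle of Sec. IV. Fix $\lambda>F(y^*)$ and a large integer $K>m$, and put

$$r=\lceil(y^*-1)K\rceil,\qquad K'=\lceil\lambda K\rceil,\qquad\kappa=4Km.$$

Since $y^*<m$, we may assume $K+r+2m+1\le Km$.

A *slot* has $\sigma$ ticks, where $\sigma$ is sufficiently large in terms of $m,K,K'$ and $r$. A *subframe* has $P=m\sigma$ ticks, and a *frame* has $T=KP$ ticks. The slots of a frame are numbered $0,\dots,Km-1$. The groups are $g_0,\dots,g_r$, and a *unit* callback has WCET 1. The chains, in decreasing priority, are as follows.

| Chains | Callbacks, in execution order | Release offset |
|---|---|---|
| Pacer $j=1,\dots,K$ | one in $g_0$ with WCET $\kappa$; a reentrant *tail* with WCET $P$ | $(j-1)\sigma$ |
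| Relay $c=1,\dots,r$ | unit callbacks in $g_0,\dots,g_{c-1}$; a *main* callback in $g_c$ with WCET $P$ | $(K+m+r-c)\sigma$ |
| $K'$ sinks | unit callbacks in $g_0,\dots,g_r$; a reentrant *tail* with WCET $P$ | $0$ |
| $m-1$ starters | one reentrant callback with WCET $N_0T$ | $0$ |

Pacers, relays and sinks have period $T$. The integer $N_0$ is chosen later, and the starters then receive a period so long that their utilization is negligible. Every job of a starter after its first takes one tick. A lowest-priority reentrant job of one tick never affects another job, so we ignore these jobs.

We say that the system is in *state $\mathcal S(c,N)$* at a frame boundary if the following hold just before the releases at that time:

- No job is running.
- The pacers and relays $1,\dots,c$ have no unfinished instance.
- Every other relay and every sink has exactly $N$ unfinished instances, all pending in $g_c$.

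Below, "can reach" means for a suitable choice of execution times.

**Lemma 4.** *The empty system can reach $\mathcal S(0,N_0)$. For large $N$, state $\mathcal S(r,N)$ can reach $\mathcal S(0,N')$, where $N'=\lfloor K'N/(K(m-1))\rfloor$.*

*Proof.* We begin with the second claim and run for $N'$ frames. The $K'N$ sink instances already waiting form a *pool*. The first $K'N-K(m-1)N'$ of their tails to start take one tick each. Every later one is *long*: it runs to the end of the subframe in which it starts.

Suppose all threads are idle at the start of the $j$-th subframe of a frame, and pacers $1,\dots,j-1$ have finished. Pacer $j$ has been released and has the top pending job. It takes $g_0$, and we let it run for $\kappa$ ticks.

During these ticks only pool jobs are eligible. Until $m-1$ long tails are running, the top pool job starts at every tick, so a tail starts at least every second tick. Fewer than $2Km$ tails are needed. Hence $m-1$ long tails are running before the pacer frees $g_0$.

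The pacer's thread then starts the pacer's tail, which we let run to the end of the subframe. The situation repeats in the next subframe.

Thus no relay or sink starts a job in $g_0$ during the $N'$ frames. Each subframe completes $m-1$ long tails, so the pool is exhausted exactly at the end. The state is then $\mathcal S(0,N')$.

For the first claim, run the pacers in the same way while the starters occupy the other $m-1$ threads for $N_0$ frames. ∎

**Lemma 5.** *For each $1\le c\le r$ there is an integer $p_c$ with*

$$3\le p_c\le K-\frac{K+c}m+6$$

*such that, for large $N$, state $\mathcal S(c-1,N)$ can reach $\mathcal S(c,N')$, where $N'=\lfloor p_cN/(p_c-1)\rfloor$.*

*Proof.* We describe a schedule and then verify that the executor follows it.

*Higher-priority chains.* Each instance of pacer 1 takes two ticks. Call the instances of the other pacers and of relays $1,\dots,c-1$ *regular*. A regular instance spends one tick on each callback except its last, and it runs for exactly $m$ slots from its release.

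Call a slot *full* if $m$ regular instances run in it. In each frame, the regular instances are released in two runs of consecutive slots, of lengths $K-1$ and $c-1$. Their executions do not overlap across runs. A run of length $J$ gives $\max(0,J-m+1)$ consecutive full slots, so at least $K+c-2m$ slots are full. No regular instance runs in slot $0$ or in the last two slots.

*Relay $c$.* The slots that are neither full nor last form two or three intervals. Cut these into as few *pieces* of at most $m$ slots as possible, and make the last slot one more piece. The number $p=p_c$ of pieces satisfies the stated bounds.

Run for $N'-N$ frames, numbered $N,\dots,N'-1$. One main job of relay $c$ fills each piece, with two exceptions. The very first job starts up to two ticks late. The very last piece is shared by all remaining instances, of which there are $1+pN-(p-1)N'\in[1,p-1]$.

We now verify this schedule by induction on time.

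*Regular instances never wait.* They outrank relay $c$ and all lower chains. Together with the main job of relay $c$, they need at most $m$ threads. A one-tick job holds nothing at the next dispatch. Relays are released in decreasing order of index, one per slot, so relay $i<c$ finds $g_0,\dots,g_i$ free. Each pacer likewise finds $g_0$ free.

*The first main job starts in time.* Relay $c$ has the top job pending in $g_{c-1}$, apart from pacer 1 when $c=1$. It passes that group before any lower chain does, and it takes $g_c$ at tick 1 or 2.

*Later main jobs arrive in time.* Call the jobs of relay $c$ and of lower chains in $g_0,\dots,g_{c-1}$ *transit jobs*. The top pending transit job runs at every tick of slot $Km-2$, and at every tick of slot $0$ except possibly the first two.

During those ticks, an instance of relay $c$ reaches $g_c$ at least every $r$ ticks, as long as one is on its way. Relay $c$ has $f$ instances released before frame $f$, counting the initial $N$. So, for large $\sigma$, at least

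$$\min\{f,\ (p+1)(f-N+1)\}$$

instances have reached $g_c$ by the end of slot $0$ of frame $f$.

For $f\le N'-2$, the pieces up to and including the first piece of frame $f+1$ need $p(f-N+1)+1$ instances. This is at most $f$, because $(p-1)(f+2)\le pN$ and $p\ge3$. It is therefore at most the displayed minimum. For $f=N'-1$, all pieces before the very last need $p(N'-N)-1\le f$ instances, which is again at most that minimum.

*Transit ends before the last piece.* Initially at most $(r+K')N$ transit jobs remain. The releases of a frame add at most $(r+K')r$ more, and they all occur before slot $Km-2$. That slot executes at least $\sigma$ transit jobs or all of them.

For large $N$ we have $N'-N\ge N/p$. Hence, if $\sigma\ge(r+K')(r+p)$, no transit job remains when the last piece begins. In particular, all instances needed for that piece have arrived.

*No lower chain enters $g_c$.* At the start of each piece after the first, a thread and $g_c$ are free, and a main job of relay $c$ is pending. Only pacers and regular instances outrank it, so it starts. In full slots no thread is free. Hence no lower chain starts a job in $g_c$, and the final state is $\mathcal S(c,N')$. ∎

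**Theorem 3.** *For every $m\ge2$, $\mu\in(0,1)$ and $\delta>0$, there is a system of **periodic** chains with $U<C_m+\delta$ and all $\rho_g\le\mu$ that is not bounded on the **priority-driven** executor. Consequently, for $\mu\le1/10$,*

$$(1-4\mu)\,C_m\ \le\ B(m,\mu)\ \le\ C_m,$$

*and $\lim_{\mu\to0}B(m,\mu)=C_m$.*

*Proof.* Apply Lemma 5 for $c=1,\dots,r$, and then Lemma 4. This takes $\mathcal S(0,N)$ to $\mathcal S(0,N'')$ with $N''\ge\gamma N-O(1)$, where

$$\gamma=\frac{K'}{K(m-1)}\prod_{c=1}^r\frac{p_c}{p_c-1}.$$

The logarithm of the product is at least

$$\sum_{c=1}^r\frac1{p_c}\ \ge\ \sum_{c=1}^r\frac m{K(m-1)-c+6m},$$

and the right side tends to $m\ln\frac{m-1}{m-y^*}$ as $K\to\infty$. Hence $\liminf_{K\to\infty}\gamma\ge\lambda/F(y^*)>1$.

As $\sigma\to\infty$, the utilization without the starters tends to $1+(r+K')/K$, and every group load tends to $0$ or $1/K$. Choose $\lambda$ close to $F(y^*)$, then $K$ large, then $\sigma$ large. We obtain $\gamma>1$, group loads at most $\mu$, and utilization below $C_m+\delta/2$.

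Now choose $N_0$ large, and give the starters total utilization below $\delta/2$. The cycle can be repeated forever, and $N$ tends to infinity. In state $\mathcal S(0,N)$, some sink instance has waited $NT$ ticks, so the system is not bounded. The lower bound on $B$ is Theorem 2(b). ∎

The queues in this schedule also grow without limit. With any finite queue depth, the same system therefore loses messages.

### B. Optimally Chosen Chain Priorities

The construction above relies on a particular priority order. We now make the chains interchangeable, so that every order fails.

**Theorem 4.** *Fix $\mu\in(0,1)$ and let $\beta=\mu/\ln\frac1{1-\mu}$. For **sporadic** chains, as $m\to\infty$,*

$$\beta(\ln m-\ln\ln m)\ \le\ B(m,\mu)\ \le\ B^*(m,\mu)\ \le\ \beta\ln m+O(\sqrt{\ln m}).$$

*Proof.* Concavity of $\ln(1-x)$ gives $\prod_g(1-\rho_g)\ge e^{-U/\beta}$. If $U<\beta(\ln m-\ln\ln m)$, then $me^{-U/\beta}>\ln m>U$, and Theorem 2(a) applies. It remains to prove the last inequality. Let $m\ge3$ be large.

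*The system.* Choose a positive rational $u$ with $\mu-1/\ln m<u<\mu$. Let $K=\lceil\sqrt{\ln m}\rceil$, and let $r$ be the least integer with $(1-u)^{-r}>K(m-1)$. Take a large $T$ such that $P=T/K$ and $h=uT$ are integers.

There are $n'=K+r+1$ chains with minimum separation $T$. Each owns one group, and there is a common group $g_0$. Each chain executes, in order:

1. a callback in $g_0$ with WCET $\kappa$;
2. $r$ *rounds*, each with one unit callback in the group of every other chain;
3. a main callback with WCET $h$ in its own group;
4. a reentrant tail with WCET $P$.

Let $L$ be the number of callbacks per chain, and put $\kappa=2KmL$. Add $m-1$ starters of negligible utilization, which we release only at time 0.

For large $T$, all group loads are below $\mu$, and $U$ is arbitrarily close to

$$n'(u+1/K)=\beta\ln m+O(\sqrt{\ln m}).$$

Fix any priority order. Among the $n'$ chains, call the top $K$ *pacers*, the next $r$ *relays*, and the last the *sink*. Let $g_c$ be the group of relay $c$.

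We define $\mathcal S(c,N)$ as before, with two changes. No waiting instance may be beyond round $c$. One tail of relay $c$ may still be pending. We let it take one tick, and it is harmless because $m\ge3$.

*From $\mathcal S(r,N)$ to $\mathcal S(0,\lfloor N/(K(m-1))\rfloor)$.* Release the relays and the sink at each frame start, and pacer $j$ at the start of the $j$-th subframe. Choose the sink's tails as in Lemma 4, and let its other jobs take one tick.

While a pacer holds $g_0$ for $\kappa$ ticks, a pool tail starts at least every $L$ ticks, until $m-1$ long tails are running. This happens before $g_0$ is freed. The pacer then finds every group free. It passes its remaining callbacks at one tick each, and its tail fills the subframe. The conclusion of Lemma 4 follows. The starters give $\mathcal S(0,N_0)$ in the same way, whatever their priorities.

*From $\mathcal S(c-1,N)$ to $\mathcal S(c,N')$, where $N'=\lfloor N/(1-u)\rfloor$.* Shift time so that this phase is $[NT,N'T)$. Release only relays $c,\dots,r$ and the sink, at each frame start. All jobs take one tick, except the main jobs of relay $c$.

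Put $\ell=T(N'-N)/N'$, which lies in $[h/2,h]$ for large $N$. Let the $i$-th main job end at $NT+\lceil i\ell\rceil$.

The most advanced instance of relay $c$ that has not reached its main callback moves at every tick. So the $(i+1)$-th instance reaches that callback by time

$$\max\{NT+(i+1)L,\ iT+L\}.$$

For $1\le i<N'$ this is at most $NT+i\ell$. Indeed, for large $T$ we have $\ell\ge2L$ and

$$NT+i\ell-iT=(N'-i)(T-\ell)\ge T-h\ge L.$$

Thus relay $c$ takes $g_c$ by time $NT+L$ and holds it without a gap until $N'T$. Every main job takes at most $h$ ticks.

Before it takes $g_c$, relay $c$ always has jobs pending in $g_{c-1}$, since $N>L$. No lower chain starts a job in that group during this time. Hence every lower instance stops at a callback in $g_c$ in round $c$ at the latest.

At most $n'LN$ one-tick jobs are initially needed to bring all instances to $g_c$, and each frame start adds at most $n'L$. At least one of them runs in every tick while any remains. The phase has at least $uN/2$ frames, so for large $T$ none remains at its end. The state is then $\mathcal S(c,N')$.

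One cycle multiplies $N$ by $(1-u)^{-r}/(K(m-1))>1$, up to an additive constant. For large $N_0$, the system is therefore unbounded under every order. ∎

## VII. Group-Retaining Enhancement

In Lemma 4, a thread leaves a backlogged group while other threads are running less important work. We forbid this.

**Def. 3.** The *group-retaining* executor performs one extra step after completions and releases, and before the ordinary dispatch. A thread that has just completed a job of group $g$ starts the top pending job of $g$, provided that job strictly outranks some job still running from an earlier tick.

**Lemma 6.** *On the group-retaining executor, suppose $q_k>0$ throughout $I=[s,t)$. Then every tick of $I$ from $s+(\nu+1)E$ on is **good**, meaning that all threads run jobs of index at most $k$, or such a job holds the group $g$ of $\tau_k$.*

*Proof.* As before, a job of $g$ started in $I$ has index at most $k$. If $\tau_k$ is reentrant, regard $g$ as never held.

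We first show that a good tick is followed in $I$ by a good tick. If the holder of $g$ continues, this is clear. Otherwise there are two cases.

- Some job of index above $k$ continues. Then the previous tick was good because of $g$, whose holder has just completed. The new rule retains $g$.
- No job of index above $k$ continues. Then the new rule starts only jobs of index below $k$. The ordinary dispatch starts a job of index above $k$, or leaves a thread idle, only after $g$ has been taken.

Now suppose that the ticks from $s+E$ to $s+(\nu+1)E$ lie in $I$ and none is good. In these ticks $g$ is not held, so all threads are busy and the ordinary dispatch starts only jobs of index at most $k$. The largest running index exceeds $k$, and the new rule starts only jobs of smaller index than that. The largest running index therefore never increases, and it drops at least once every $E$ ticks. It cannot drop $\nu$ times, which is a contradiction. ∎

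**Theorem 5.** *For every $m\ge2$ and $\mu\in(0,1)$, the utilization bound of the **group-retaining** executor is exactly $m-(m-1)\mu$.*

*Proof.* Suppose $U<m-(m-1)\mu$. Take $\tau_k\in\Gamma_c$ and $I$ as in Sec. V-B. Lemmas 6 and 3 give

$$m\Delta\ \lesssim\ \big(Y_{c-1}+(m-1)V_{c,g}\big)\Delta+\big(U_c+(m-1)\rho_{c,g}\big)X,$$

where the group terms are zero if $\tau_k$ is reentrant. The two coefficients on the right sum to less than $m$. Hence $X\gtrsim(1+\delta)\Delta$ for some $\delta>0$ independent of $k$.

For $\Phi=\sum_da_dx_d$, Lemma 3 now gives

$$\Phi(t)-\Phi(s)\lesssim\Big(\sum_{d>c}a_d-\delta a_c\Big)\Delta.$$

Choose positive weights in decreasing order of $c$ so that every coefficient is negative. Lemma 1 shows that the system is bounded.

Tightness follows from an example of Dhall type [9]. Let the lowest-priority chain have one callback in a group of its own, with WCET $e$ and rational utilization $u\le\mu$. Add $m$ synchronous chains, each with one reentrant callback, a large period $T$, and WCET $W=\lceil(1-u)T\rceil+e+1$. Release all chains periodically, and let every job take its WCET.

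The lowest-priority job is never retained. So in each period the $m$ added jobs occupy all threads for at least $W-e>(1-u)T$ ticks, and the last chain falls behind without limit. As $T\to\infty$ and $u\to\mu$, the utilization tends to $m-(m-1)\mu$. ∎

The rule has a cost. A newly released high-priority job may wait longer for a thread, as reflected in the term $(\nu+1)E$ of Lemma 6, compared with $E$ in Lemma 2.

## VIII. Evaluation

The table evaluates our formulas for systems in which no group has load above 1%. Lower bounds are rounded down and upper bounds are rounded up.

| Threads $m$ | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|
| Priority-driven, lower bound (Theorem 2) | 1.68 | 2.47 | 3.31 | 4.13 | 5.70 |
| Priority-driven, upper bound (Theorem 3) | 1.75 | 2.59 | 3.45 | 4.32 | 5.95 |
| Group-retaining, exact (Theorem 5) | 1.99 | 3.97 | 7.93 | 15.85 | 63.37 |

For large $m$ and light groups, doubling the threads of the priority-driven executor adds only about $\ln2$ to its guaranteed utilization.

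These are worst-case values, and we have not run experiments. The unbounded schedules use widely varying execution times and precisely aligned events, and their chains become long as $\mu$ decreases. A particular system may be bounded well above $C_m$, and Theorem 1 can certify such cases. The response-time bounds obtained from Lemma 1 are computable but grow exponentially with the number of callbacks, so they do not replace deadline tests such as those of [1].

## IX. Conclusion

We determined the worst-case load that the priority-driven ROS 2 multi-threaded executor sustains on dedicated cores when chains share mutually-exclusive groups. In the limit of light groups it is exactly $m-(m-1)^2m^{-m/(m-1)}$. For sporadic chains and any fixed cap on group loads, it remains logarithmic in $m$ under the best chain priorities. No improvement in analysis can remove this limit, but a thread that retains its group restores a linear bound.

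Three questions remain open: the exact bound when both $m$ and $\mu$ are fixed, the effect of CPU reservations, and practical deadline tests for the group-retaining executor.
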